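\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On a short fixed-point proof of the Lhachemi--Shorten stability transfer theorem for time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-Krasovskii functionals that involve the derivative of the state yield stability estimates for initial conditions in a Sobolev space. Lhachemi and Shorten proved that such estimates carry over to continuous initial conditions and to the uniform norm. They assume that the vector field is Lipschitz near the equilibrium, uniformly in a time-varying parameter (globally Lipschitz for the global statements), and that the set of admissible parameter signals is invariant under forward time shifts. This note gives a simpler proof with the same hypotheses and conclusions. The trajectory is constructed on the first delay interval as the fixed point of one contraction, so that a single integral estimate gives both its existence and its size. Maximal solutions, exit times, the continuation theorem and Gr{\"o}nwall's inequality are no longer needed. An example shows that the local statements fail without the shift invariance.
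\end{abstract}

\section{Introduction}\label{sec: intro}

Feedback loops that are closed over a network are subject to delays which may vary quickly. Many stability criteria for such loops rest on Lyapunov-Krasovskii functionals that contain an integral of the squared derivative of the state~\cite{fridman2001,fridman2014}. These criteria apply to initial conditions in a Sobolev space $W$, and they bound the trajectory in terms of the $W$-norm. The equation itself makes sense for every continuous initial condition, whose natural measure of size is the uniform norm.

Lhachemi and Shorten~\cite[Thm.~III.2]{lhachemi2021} showed that, under a uniform Lipschitz condition and a shift invariance condition, the two settings lead to the same notions of stability, uniform asymptotic stability and exponential stability. Their idea is to wait for one delay interval, after which the state lies in $W$, and to restart the system there. Most of their proof is spent on showing that the trajectory survives this interval and remains in the region where the Lipschitz condition holds. The need for a separate bound on the first delay interval had been pointed out by Liu and Fridman~\cite{liu2014} in the study of regional stabilization. Karafyllis, Pepe, Chaillet and Wang~\cite{karafyllis2022} later exploited the same smoothing for time-invariant systems, taking the boundedness of reachable sets as a hypothesis. Their Theorem~4 passes from the uniform norm to Sobolev and H{\"o}lder norms, which is the opposite direction. We know of no proof of the theorem of~\cite{lhachemi2021} other than the original one, and we take it as the point of comparison.

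The purpose of this note is to prove the whole theorem more simply. We keep the restart, which is taken from~\cite{lhachemi2021}, and replace the analysis that precedes it. Instead of estimating a maximal solution, we construct the solution on the entire first delay interval inside a small ball of functions. The questions of escape and blow-up then do not arise. The tools are classical. The exponentially weighted norm is due to Bielecki~\cite{bielecki1956} and is standard in existence proofs. Reading bounds on a solution from the set in which a fixed point is sought is the method developed in Burton's book~\cite{burton2006}. Our contribution is the observation that one such contraction supplies all the analysis that the theorem needs. We also show by an example that the shift invariance, which serves only for the restart, cannot be dropped.

Section~\ref{sec: context} sets up the definitions and locates the difficulty. Section~\ref{sec: main} contains the theorem, its proof and the counterexample. Section~\ref{sec: conclusion} concludes.

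\textbf{Notation} The Euclidean norm of $\mathbb{R}^n$ is $\Vert \cdot \Vert$, and $t^+ = \max(t,0)$. A maximal delay $h > 0$ is fixed. We write $\mathcal{C} = \mathcal{C}^0([-h,0];\mathbb{R}^n)$, with the uniform norm $\Vert \cdot \Vert_\mathcal{C} = \Vert \cdot \Vert_\infty$. The space $W$ consists of the absolutely continuous $\phi \in \mathcal{C}$ for which
\begin{equation*}
\Vert \phi \Vert_W^2 = \Vert \phi(0) \Vert^2 + \int_{-h}^0 \Vert \dot\phi(\theta) \Vert^2 \diff\theta
\end{equation*}
is finite. The segment of a function $x$ at time $t$ is $x_t(\theta) = x(t+\theta)$, $-h \leq \theta \leq 0$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\mathbb{R}_+ \to \mathbb{R}_+$ that vanish at $0$. A continuous $\beta : \mathbb{R}_+^2 \to \mathbb{R}_+$ is of class $\mathcal{KL}$ if $\beta(\cdot,t) \in \mathcal{K}$ for every $t \geq 0$ and $\beta(s,\cdot)$ decreases strictly to $0$ for every $s > 0$.

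\section{Context and motivating example}\label{sec: context}

\subsection{Definitions}

Let $A \subset \mathbb{R}^r$, and let $f : A \times \mathcal{C} \to \mathbb{R}^n$ be continuous and locally Lipschitz in its second argument, with $f(\cdot,0) = 0$. Given a set $\mathcal{H} \subset \mathcal{C}^0(\mathbb{R}_+;A)$ of admissible signals, we study
\begin{equation}\label{eq: RDE}
\dot{x}(t) = f(\zeta(t),x_t) , \qquad t \geq 0 ,
\end{equation}
where $\zeta \in \mathcal{H}$ and the initial segment $x_0 \in \mathcal{C}$ are prescribed. Two solutions with the same data $(x_0,\zeta)$ agree on their common interval of definition~\cite[Chap.~2, Thm.~2.3]{hale1993}. This uniqueness allows the definitions below to speak of \emph{the} trajectory. It is the only fact about delay equations that we use.

\begin{definition}[$X$-estimate]\label{def: estimate}
Let $X$ be $\mathcal{C}$ or $W$, let $0 < R \leq +\infty$, and let $b : \mathbb{R}_+^2 \to \mathbb{R}_+$ be nondecreasing in its first argument. We call $b$ an $X$-estimate of radius $R$ if, whenever $\zeta \in \mathcal{H}$, $x_0 \in X$ and $\Vert x_0 \Vert_X < R$, the trajectory of (\ref{eq: RDE}) exists for all $t \geq 0$ and satisfies $\Vert x(t) \Vert \leq b(\Vert x_0 \Vert_X , t)$.
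\end{definition}

In these terms, \cite[Defs.~II.1--II.3]{lhachemi2021} read as follows.

\begin{definition}[Stability properties]\label{def: stability}
System (\ref{eq: RDE}) is
\begin{itemize}
\item $(X,\mathcal{H})$-stable if it has an $X$-estimate $b(s,t) = \alpha(s)$ with $\alpha \in \mathcal{K}$;
\item $(X,\mathcal{H})$-locally uniformly asymptotically stable if it has an $X$-estimate $b \in \mathcal{KL}$;
\item $(X,\mathcal{H})$-locally exponentially stable if it has an $X$-estimate $b(s,t) = C_0 e^{-\kappa t} s$ with $C_0, \kappa > 0$.
\end{itemize}
The last two properties are called global if the radius can be taken infinite.
\end{definition}

\subsection{Motivating example}

Consider the system
\begin{equation}\label{eq: example}
\dot{x}(t) = M x(t) + N x(t-\zeta(t)) + g(x(t)) ,
\end{equation}
where $M,N \in \mathbb{R}^{n \times n}$, the delay $\zeta$ is any continuous function with values in $[0,h]$, and $g$ is continuously differentiable with $g(0) = 0$. Its stability is studied in~\cite{fridman2001} for $g = 0$, and in~\cite{lhachemi2021} for $g$ of higher order at the origin, by means of a functional that depends on $\dot{x}$. Such a functional produces a $W$-estimate.

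A comparison of norms cannot turn this into a $\mathcal{C}$-estimate. For instance, the scalar functions $\phi_m(\theta) = m^{-1/2} \sin(m\pi\theta/h)$ tend to $0$ uniformly, while $\Vert \phi_m \Vert_W^2 = m\pi^2/(2h)$. One has to use the equation, which bounds $\dot{x}$ on $[0,h]$ in terms of $x$.

Here a circularity appears. The vector field of (\ref{eq: example}) is in general Lipschitz only on bounded sets. One needs a bound on the trajectory in order to use a Lipschitz constant, and one needs that constant in order to bound the trajectory. In~\cite{lhachemi2021} the circle is broken by an exit time argument. The proof below avoids it by evaluating $f$ only on functions that are small by construction.

\section{Main results}\label{sec: main}

\subsection{Equivalence of the $(W,\mathcal{H})$ and $(\mathcal{C},\mathcal{H})$ stability properties}

\begin{definition}\label{def: invariance}
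The set $\mathcal{H}$ is forward invariant if it contains $\zeta(\cdot + a)$ whenever $\zeta \in \mathcal{H}$ and $a > 0$.
\end{definition}

The following is~\cite[Thm.~III.2]{lhachemi2021}.

\begin{theorem}[Lhachemi and Shorten]\label{thm: transfer}
Let $f : A \times \mathcal{C} \to \mathbb{R}^n$ be continuous and locally Lipschitz in its second argument, with $f(\cdot,0) = 0$, and let $\mathcal{H} \subset \mathcal{C}^0(\mathbb{R}_+;A)$ be forward invariant. Suppose that there are $L > 0$ and $0 < H \leq +\infty$ such that
\begin{equation}\label{eq: Lipschitz}
\Vert f(\xi,\phi) - f(\xi,\psi) \Vert \leq L \Vert \phi - \psi \Vert_\infty
\end{equation}
for all $\xi \in A$ and all $\phi,\psi \in \mathcal{C}$ of uniform norm at most $H$. Then each of the following properties of (\ref{eq: RDE}) holds for $X = W$ if and only if it holds for $X = \mathcal{C}$:
\begin{itemize}
\item[(i)] $(X,\mathcal{H})$-stability;
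\item[(ii)] $(X,\mathcal{H})$-local uniform asymptotic stability;
\item[(iii)] $(X,\mathcal{H})$-local exponential stability.
\end{itemize}
If $H = +\infty$, the same is true of the global versions of (ii) and (iii).
\end{theorem}

\textbf{Proof.}
By the Cauchy-Schwarz inequality, $\Vert \cdot \Vert_\infty \leq \mu \Vert \cdot \Vert_W$ on $W$, with $\mu = \sqrt{1+h}$. A $\mathcal{C}$-estimate $b$ of radius $R$ therefore gives the $W$-estimate $b(\mu s,t)$ of radius $R/\mu$. This proves all the ``if'' parts.

Conversely, let $b$ be a $W$-estimate of radius $R$, and set $c = 2 e^{2Lh} \sqrt{1 + hL^2}$. We claim that
\begin{equation}\label{eq: claim}
\tilde{b}(s,t) = b\big( cs , (t-h)^+ \big)
\end{equation}
is a $\mathcal{C}$-estimate of radius $\min(R,H)/c$. Fix $\zeta \in \mathcal{H}$ and $x_0 \in \mathcal{C}$ such that $\rho = \Vert x_0 \Vert_\infty$ satisfies $c\rho < \min(R,H)$.

\emph{Contraction.} Equip $\mathcal{C}^0([-h,h];\mathbb{R}^n)$ with the norm
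\begin{equation*}
\Vert y \Vert_* = \max_{0 \leq t \leq h} e^{-2Lt} \Vert y_t \Vert_\infty ,
\end{equation*}
which is equivalent to the uniform norm, and let $B$ be the closed ball $\Vert y \Vert_* \leq 2\rho$. For $y \in B$, let $Py$ be equal to $x_0$ on $[-h,0]$ and put
\begin{equation*}
(Py)(t) = x_0(0) + \int_0^t f(\zeta(\tau),y_\tau) \diff\tau , \qquad 0 \leq t \leq h .
\end{equation*}
The elements of $B$ are bounded by $2e^{2Lh}\rho \leq c\rho < H$, so (\ref{eq: Lipschitz}) applies to their segments. Hence, for $y,z \in B$ and $0 \leq t \leq h$,
\begin{equation}\label{eq: contraction}
\Vert (Py - Pz)_t \Vert_\infty
\leq \Vert y-z \Vert_* \int_0^t L e^{2L\tau} \diff\tau
\leq \frac{e^{2Lt}}{2} \Vert y-z \Vert_* .
\end{equation}
Thus $\Vert Py - Pz \Vert_* \leq \frac12 \Vert y-z \Vert_*$. Since $f(\cdot,0) = 0$, we have $\Vert P0 \Vert_* = \rho$, and the choice $z = 0$ shows that $P$ maps $B$ into itself. By Banach's contraction principle, $P$ has a fixed point $x \in B$. It is a continuously differentiable solution of (\ref{eq: RDE}) on $[0,h]$, where $\Vert x_t \Vert_\infty \leq 2e^{2Lh}\rho$ and $\Vert \dot{x}(t) \Vert \leq L \Vert x_t \Vert_\infty$. Consequently $x_h \in W$ and $\Vert x_h \Vert_W \leq c\rho < R$.

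\emph{Restart.} Since $\zeta(\cdot+h) \in \mathcal{H}$, the $W$-estimate applies to the data $(x_h , \zeta(\cdot+h))$. Their trajectory, translated by $h$, extends $x$ to a solution of (\ref{eq: RDE}) for all $t \geq 0$, and
\begin{equation*}
\Vert x(t) \Vert \leq b(c\rho , t-h) , \qquad t \geq h .
\end{equation*}
For $0 \leq t \leq h$ we have $\Vert x(t) \Vert \leq c\rho \leq b(c\rho,0)$. The last inequality is the $W$-estimate at time $0$ for a constant initial condition of norm $c\rho$. This proves the claim.

The ``only if'' parts can now be read off (\ref{eq: claim}). In case (i), $\tilde{b}(s,t) = \alpha(cs)$. In case (ii), the larger function $\tilde{b}(s,t) + s e^{-t}$ is of class $\mathcal{KL}$. In case (iii), $\tilde{b}(s,t) \leq c\, C_0 e^{\kappa h} e^{-\kappa t} s$. If $R = H = +\infty$, the radius $\min(R,H)/c$ is infinite.
\qed

\begin{remark}
The proof in~\cite{lhachemi2021} starts from the local existence theorem and a maximal solution. It distinguishes two cases, according to whether $\Vert x_t \Vert_\infty$ reaches $H$. The first is settled by the continuation theorem~\cite[Chap.~2, Thm.~3.2]{hale1993}. The second is settled by a first exit time and Gr{\"o}nwall's inequality, and the Gr{\"o}nwall argument is then repeated to obtain the bound on $[0,h]$. Estimate (\ref{eq: contraction}) replaces all of these steps, local existence included. The contraction principle adds no machinery, since a fixed-point argument already underlies the local existence theorem. The bound on $\Vert x_h \Vert_W$ through the equation and the restart are common to both proofs.
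\end{remark}

\begin{remark}
The value of $c$ plays no role in the theorem, and it was chosen to keep the proof short. One more line gives a better one. Replace $B$ by the closed set of all $y$ with $\Vert y_t \Vert_\infty \leq \rho e^{Lt}$ on $[0,h]$. If $\rho e^{Lh} \leq H$, then (\ref{eq: contraction}) holds on this set, and $P$ preserves it because $\rho + \int_0^t L \rho e^{L\tau} \diff\tau = \rho e^{Lt}$. The claim therefore holds with $c = e^{Lh}\sqrt{1+hL^2}$. The corresponding constant in~\cite{lhachemi2021} is $(1+e^{Lh})\sqrt{1+hL^2}$.
\end{remark}

\begin{example}
For system (\ref{eq: example}), take $A = [0,h]$, the forward invariant set $\mathcal{H} = \mathcal{C}^0(\mathbb{R}_+;A)$, and $f(\xi,\phi) = M\phi(0) + N\phi(-\xi) + g(\phi(0))$. For every finite $H$, condition (\ref{eq: Lipschitz}) holds with some $L$, so the equivalences (i)--(iii) apply. If $g$ is globally Lipschitz, and in particular if $g = 0$, the global equivalences apply as well.
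\end{example}

\subsection{The role of forward invariance}

Forward invariance was used only for the restart. It is observed in~\cite[Rem.~III.11]{lhachemi2021} that this step is unavailable for a general time-varying vector field. The next example, on which the proof above does not depend, shows that (i)--(iii) themselves can then fail. No further simplification can therefore dispense with this hypothesis altogether.

\begin{example}\label{ex: counterexample}
Let $n = 1$, $h = 2$ and $A = \mathbb{R}_+$, and let $\mathcal{H}$ consist of the single signal $\zeta(t) = t$. For a function $\psi$ that is continuous on $[-1,0]$, put
\begin{equation*}
d(\psi) = \max_{0 \leq \theta \leq 1} \left( \vert \psi(0) - \psi(-\theta) \vert - \sqrt{\theta} \right) \geq 0 ,
\end{equation*}
and define
\begin{equation*}
f(\xi,\phi) =
\begin{cases}
2(1-\xi) \big[ d(\phi(\cdot-\xi)) - \phi(-\xi) \big] , & 0 \leq \xi \leq 1 , \\
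\min(\xi-1,1) \, \phi(0) , & \xi \geq 1 .
\end{cases}
\end{equation*}
The map $d$ is $2$-Lipschitz for the uniform norm, $d(0) = 0$, and both branches of $f$ vanish at $\xi = 1$. Hence $f$ is continuous, $f(\cdot,0) = 0$, and (\ref{eq: Lipschitz}) holds with $L = 6$ and $H = +\infty$. Every hypothesis of Theorem~\ref{thm: transfer} is met except forward invariance.

On $[0,1]$ the equation reads $\dot{x}(t) = 2(1-t)[d(x_0) - x_0(0)]$, so that
\begin{equation*}
x(t) = (1-t)^2 x_0(0) + (2t - t^2) \, d(x_0) , \qquad 0 \leq t \leq 1 .
\end{equation*}
For $t \geq 1$ it reads $\dot{x}(t) = \min(t-1,1) x(t)$, with $x(1) = d(x_0)$.

If $x_0 \in W$ and $\Vert x_0 \Vert_W < 1$, the Cauchy-Schwarz inequality gives $d(x_0) = 0$. Then $x$ vanishes for $t \geq 1$, and $\vert x(t) \vert \leq e^{-2t} \Vert x_0 \Vert_W$ for all $t \geq 0$. The system is thus $(W,\mathcal{H})$-locally exponentially stable.

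On the other hand, for every $\varepsilon > 0$ the initial condition $x_0(\theta) = \varepsilon \vert \theta \vert^{1/4}$ has $d(x_0) > 0$, so its trajectory is unbounded. The system is not $(\mathcal{C},\mathcal{H})$-stable. It has all of the properties (i)--(iii) for $X = W$ and none of them for $X = \mathcal{C}$.
\end{example}

\section{Conclusion}\label{sec: conclusion}

This note gave a short proof of the theorem of Lhachemi and Shorten under its original hypotheses, namely a uniform Lipschitz condition and a forward invariant set of signals. One contraction estimate produces the trajectory on the first delay interval together with a bound on it. The restart then yields formula (\ref{eq: claim}), from which the local and global statements follow at once. The forward invariance used in the restart cannot be omitted from the local statements.

\end{document}
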